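# The Price of Checking Predictions in Non-clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-clairvoyant scheduler can check a predicted job size only by running the job, which delays every other job. We determine the cost of such checks for total completion time on one machine, when all $n$ jobs are available at time 0 and guarantees must hold with probability $1-1/n$. Let $P$ be the total job size and $\nu$ the prediction error of Im, Kumar, Montazer Qaem, and Purohit.

We prove two lower bounds. First, constant robustness forces a cost of $\mathrm{OPT}+\Omega(P\log n)$ on some correctly predicted instance. Second, a guarantee of the form $(2-\Omega(1))\mathrm{OPT}+O(\nu)+o(nP)$ forces an expected cost of $2\,\mathrm{OPT}+\Omega(P\log n)$ on some instance. A single algorithm matches both bounds. As a consequence, for constant robustness above 2 and small fixed $\epsilon$, the $O(\epsilon^{-3}\log n)$ exceptional jobs in the theorem of Im et al. can be reduced to $O(\epsilon^{-1/2}\log n)$, and no further.

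## 1 INTRODUCTION

When job sizes are unknown, Round-Robin keeps the total completion time within a factor of 2 of the optimum, and no algorithm guarantees a smaller constant [11]. Predicted sizes offer a way around this barrier [12]. One then asks for *consistency* (nearly optimal cost when the predictions are right) and *robustness* (a bounded competitive ratio however wrong they are).

Over all inputs, these goals conflict [14]. Im, Kumar, Montazer Qaem, and Purohit [8] showed that random sampling confines the conflict to a few jobs. Let $T_m$ be the optimal cost of scheduling only the $m$ largest jobs. Their Theorem 3 gives, with high probability,

$$\mathrm{ALG}\le\min\{\,R\cdot\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+2T_m+C\nu\,\}\tag{1}$$

with $R=O(1)$, $m=O(\epsilon^{-3}\log n)$, and $C=O(\epsilon^{-2})$. Here $\nu$ is their measure of prediction error. The robustness $R$ does not depend on $\epsilon$, so the tradeoff disappears unless $m$ jobs dominate the objective.

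### 1.1 The Need for New Lower Bounds

How far can (1) be improved? Im et al. attribute the factor $\log n$ to the size of their samples, but give no lower bound on $m$ for general algorithms. Their lower bound on $C$ uses fewer than $1/\epsilon$ jobs, whose entire cost is absorbed by $T_m$. Their constant $R$ is over 500, and one might hope to replace it with Round-Robin's 2. We find the limit of each of the three parameters.

### 1.2 Our Contributions

All jobs are available at time 0, the adversary is oblivious, and $P$ denotes the total job size. In this overview, $n$ is large and "w.h.p." means with probability at least $1-1/n$. The theorems allow other failure probabilities.

1. **Robustness costs consistency.** If an algorithm is $O(1)$-robust w.h.p., then on some correctly predicted instance it pays $\mathrm{OPT}+\Omega(P\log n)$ with probability at least $1/2$. (Theorem 4)

2. **Tolerating errors costs robustness.** Fix $\sigma>0$ and $C$. If an algorithm pays at most $(2-\sigma)\mathrm{OPT}+C\nu+o(nP)$ w.h.p. on every instance, then its expected cost on some instance is $2\,\mathrm{OPT}+\Omega(P\log n)$. (Theorem 5)

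3. **Both bounds are attained together.** We give an algorithm that w.h.p. pays at most
$$\min\bigl\{2\,\mathrm{OPT},\ \mathrm{OPT}+O(\sqrt{\nu\,\mathrm{OPT}}+\nu)\bigr\}+O(P\log n).$$
It also yields a sharp form of (1). (Theorems 1 and 2)

4. **The second bound is caused by error tolerance.** Another algorithm has expected cost at most $2\,\mathrm{OPT}$ on every instance, with no additive term, and always pays at most $\mathrm{OPT}+O(P\log n)$ on correct predictions. (Theorem 3)

For a sufficiently small fixed $\epsilon$ and constants $R$ and $C$, the consequences for (1) are as follows.

| | Im et al. [8] | Achieved together here | Limit |
|---|---|---|---|
| $R$ | $O(1)$ | any constant above 2 | $R=2$ is impossible if $m=o(n)$ |
| $m$ | $O(\epsilon^{-3}\log n)$ | $O_R(\epsilon^{-1/2}\log n)$ | $\Omega_R(\epsilon^{-1/2}\log n)$ |
| $C$ | $O(\epsilon^{-2})$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ if $m=o(n)$ |

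The idea behind the second lower bound is the following. Even when the predictions are mostly right, there is a chance larger than $1/n$ that the first $\Omega(\log n)$ jobs to reach their predicted sizes all keep running. An error-tolerant algorithm must therefore try that many jobs before giving up. We construct a size distribution on which each attempt is strictly worse than Round-Robin in expectation, and the loss cannot be recovered.

Our main algorithm keeps the outline of [8]: it works in rounds, and a sample decides whether each round uses Round-Robin or the predictions. The new ingredient is a stopping rule under which a round that follows the predictions costs at most twice the decrease of the remaining optimum.

### 1.3 Other Related Work

The closest later result is due to Benomar, Cosson, Lindermayr, and Schlöter [1], who build on sampling ideas of [6]. They match the better of Round-Robin and the predicted order in expectation, up to an additive $O(n^{5/3}\max_jp_j)$. Our additive term is at most $O(n\log n\cdot\max_jp_j)$. Their algorithm needs only a predicted order, and its error measure is incomparable with $\nu$ [10].

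Wei and Zhang [14] gave the first lower bound on the consistency–robustness tradeoff. Li, Christianson, and Li [9] nearly determined the deterministic tradeoff. Benomar and Perchet [3] determined it exactly and showed that randomization improves on it. The lower bounds of [3, 9] concern deterministic algorithms, so they do not limit sampling.

We also borrow several ideas. Shortening jobs after simulating a correctly predicted run comes from [14]. Lower bounds through pairwise delays of independent random jobs appear in [2, 11]. Serving the least-served job is classically optimal under decreasing hazard rates [13]. Sharing the machine among late jobs appears in [4], and abandoning the predictions at the first mismatch appears in [3, 9, 14]. For another problem, Elenter et al. [5] showed that optimal tradeoffs can force sensitivity to small errors.

### 1.4 Roadmap

Section 2 fixes notation. Sections 3 and 4 describe and analyze the algorithms. Section 5 proves the lower bounds; its two main proofs depend only on Section 2.

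## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Non-clairvoyant Scheduling

Job $j\in[n]$ has a known prediction $\hat p_j\ge0$ and a size $p_j\ge0$ that is revealed when it finishes. A job of size zero finishes at time 0. The machine may be shared among jobs, and $\mathrm{ALG}$ is the sum of the completion times. We assume that algorithms never idle, since removing idle time only helps.

The *level* of a job is the processing it has received, and a job is *alive* until it finishes. The *cost* of a time interval is the integral of the number of alive jobs over it. Thus $\mathrm{ALG}$ is the cost of the whole run.

For a nonnegative vector $x$, let $x_{(i)}$ be its $i$th largest entry and let $M_x(t)=|\{j:x_j>t\}|$. The optimal cost for sizes $x$ is [11]

$$\mathrm{OPT}(x)=\sum_{i\le j}\min\{x_i,x_j\}=\int_0^\infty\binom{M_x(t)+1}{2}\,dt.\tag{2}$$

This function is monotone and superadditive. We write $\mathrm{OPT}=\mathrm{OPT}(p)$ and $P=\sum_jp_j$. Note that

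$$P\le\mathrm{OPT}\le\mathrm{ALG}\le nP,\qquad \tfrac12\int_0^\infty\min\{M_p(t),m\}^2\,dt\le T_m\le mP.$$

Let $D_{ij}$ be the sum of the levels of $i$ and $j$ when the first of the two finishes. Then

$$\mathrm{ALG}=P+\sum_{i<j}D_{ij},\qquad D_{ij}\ge\min\{p_i,p_j\}.\tag{3}$$

### 2.2 Prediction Error

With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum, the error measure of [8] is
$$\nu=\mathrm{OPT}(p\vee\hat p)-\mathrm{OPT}(p\wedge\hat p).$$
Let $d_j=|p_j-\hat p_j|$.

**Proposition 1.** *(i) $\mathrm{OPT}(d)\le\nu$ and $|\mathrm{OPT}(\hat p)-\mathrm{OPT}|\le\nu$.*

*(ii) $\sum_{i,j}\min\{p_i,d_j\}\le2\sqrt{\nu\,\mathrm{OPT}}$.*

*Proof.* Part (i) follows from superadditivity and monotonicity, since $p\vee\hat p=(p\wedge\hat p)+d$. The sum in (ii) equals $\int M_pM_d$. Apply the Cauchy–Schwarz inequality, then (2) and (i). □

**Definition 1.** An *$(R,\epsilon,C,m,\delta)$-algorithm* satisfies (1) with probability at least $1-\delta$ on every instance.

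Throughout, $0<\delta\le1/2$ and $L=\ln(1/\delta)$.

## 3 ALGORITHM

Let $r_j$ be the remaining size of job $j$. If $j$ is alive at level $e_j$, let $\hat r_j=\max\{0,\hat p_j-e_j\}$; otherwise let $\hat r_j=0$. An alive job is

- *overdue* if $\hat r_j=0$;
- *accurate* if $|r_j-\hat r_j|\le\hat r_j/10$, and *inaccurate* otherwise.

Overdue jobs are inaccurate. Every inaccurate job satisfies

$$d_j\ge|r_j-\hat r_j|\ge r_j/11.\tag{4}$$

Set $c=1/1000$ and $s(N)=\lceil8c^{-2}\ln(4N^3/\delta)\rceil$. The algorithm has an integer cutoff $m_0$ such that $s(N)\le cN$ for all $N>m_0$. Any $m_0$ above a sufficiently large constant multiple of $L$ has this property. In particular, $N>m_0$ implies $N\ge4/c$.

Below, $N$ is the number of jobs alive at the start of the current round.

### 3.1 Testing the Predictions

**Algorithm 1: Test**

1. Sample $s=s(N)$ alive jobs uniformly without replacement.
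2. Run Round-Robin on the sample until at most $cs$ sampled jobs are alive.
3. *Pass* if at least $(1-2c)s$ sampled jobs have finished and were accurate at the start of the round. Otherwise *fail*.

At the start of the round, let $I$ be the set of inaccurate jobs, and let $B$ consist of the $\lceil cN/4\rceil$ jobs of largest remaining size. The round is *good* if, for each of $I$ and $B$, its fraction of the sample is within $c/4$ of its fraction of the alive jobs.

**Lemma 1.** *Given the history, a round is good with probability at least $1-\delta/N^3$. In a good round:*

*(i) the test costs at most $N\,s(N)\,p_{(\lceil cN/4\rceil)}$;*

*(ii) if the test passes then $|I|\le3cN$, and if it fails then $|I|\ge3cN/4$.*

*Proof.* By Hoeffding's inequality (Appendix A), the round is not good with probability at most $4e^{-sc^2/8}\le\delta/N^3$.

Since $|B|\le cN/2$, the sample of a good round has fewer than $cs$ jobs in $B$. The test therefore ends by the time all sampled jobs outside $B$ finish. These have remaining size at most $p_{(|B|)}$, which proves (i).

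A passing sample has at most $2cs$ inaccurate jobs, and a failing sample has more than $cs$. This proves (ii). □

### 3.2 Following the Predictions

Let $a$ and $o$ denote the current numbers of alive and overdue jobs.

**Algorithm 2: Follow**

List the alive jobs in nondecreasing order of $y_j$, the value of $\hat r_j$ at the start of this call. Set the score to 0. Handle the jobs in list order as follows, until the score is at least $N/10$ or the list ends.

1. *Lead step.* While $j$ is alive and not overdue, run each overdue job at rate $1/a$ and run $j$ at rate $1-o/a$.
2. *Grace step.* If $j$ is still alive, run it alone until it finishes or receives $y_j/10$ more units.
3. If $j$ was accurate at the start of the call, add 1 to the score. Otherwise subtract 10.

Step 3 uses only observed information. A job with $y_j=0$ is inaccurate. A job with $y_j>0$ is not processed in the call before its turn, and it was accurate exactly when it finishes during its turn after between $0.9y_j$ and $1.1y_j$ units.

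### 3.3 Main Algorithm

**Algorithm 3: Check and Schedule**

1. While the number $N$ of alive jobs exceeds $m_0$, perform a round:
   - Run Test.
   - If it passes, run Follow.
   - If it fails, run Round-Robin on all alive jobs until at most $(1-c/4)N$ remain. Call this an *RR stage*.
2. *Final stage.* Finish all remaining jobs with Round-Robin.

Each test finishes a job, so no value of $N$ occurs twice. By Lemma 1, all rounds are good with probability at least $1-\delta$.

## 4 ANALYSIS

Lemmas 2–6 assume that all rounds are good. Without this assumption, the same proofs bound the cost incurred before the first round that is not good.

### 4.1 Robustness

We use the potential $\mathrm{OPT}(r)$. None of its terms in (2) ever increases.

**Lemma 2.** *A call to Follow finishes at least $N/10$ jobs and leaves a set $U$ of at least $0.85N$ accurate jobs untouched. Its cost is at most twice the decrease of $\mathrm{OPT}(r)$ during the call.*

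*Proof.* The test changed at most $cN$ jobs. By Lemma 1, the list has at most $0.004N$ inaccurate jobs and at least $0.996N$ accurate ones. Hence the score reaches $N/10$.

Let $G$ and $W$ be the sets of accurate and inaccurate jobs that are handled. Then
$$N/10\le|G|\le N/10+1+10|W|\le0.141N.$$
All jobs of $G$ finish, and at least $0.85N$ accurate jobs remain untouched.

The score reaches its target for the first time at the last handled job. Therefore every nonempty suffix of the handled sequence has positive total score. For each $t$, the handled jobs with $y_j>t$ form a suffix. Integrating their total score over $t\ge0$ gives
$$Y:=\sum_{j\in G}y_j\ \ge\ 10\sum_{j\in W}y_j.$$

The lead job runs at rate $(a-o)/a\ge|U|/N\ge0.85$. So the call costs at most
$$N\Bigl(\frac1{0.85}+0.1\Bigr)\cdot1.1\,Y\le1.41NY.$$
For $j\in G$ and $i\in U$, the term $\min\{r_i,r_j\}$ falls from at least $0.9y_j$ to zero. The potential thus falls by at least $0.765NY$, which is at least half the cost. □

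It follows that if round $k$ starts with $N_k$ jobs, then

$$N_{k+1}\le(1-c/4)N_k.\tag{5}$$

**Lemma 3.** *The total cost outside the tests is at most $2\,\mathrm{OPT}$.*

*Proof.* Round-Robin on all alive jobs incurs cost at rate $a$ and decreases the potential at rate $(a+1)/2$. Combine this with Lemma 2, and note that the potential starts at $\mathrm{OPT}$. □

### 4.2 Consistency

**Lemma 4.** *The RR stages cost $O(\nu)$ in total.*

*Proof.* Consider a nonempty RR stage in round $k$. Let $\ell$ be the processing it gives to a job that stays alive until its end. Its cost is at most $N_k^2\ell$.

More than $(1-c/4)N_k$ jobs are alive just before the stage ends, and each began the round with $r_j\ge\ell$. By Lemma 1, more than $cN_k/2$ of them were inaccurate at that time. By (4), $\ell\le11\,d_{(i_k)}$, where $i_k=\lceil cN_k/4\rceil$. Finally, (5) and Proposition 1 give
$$\sum_kN_k^2\,d_{(i_k)}=\int_0^\infty\sum_{k:\,i_k\le M_d(t)}N_k^2\,dt=O\Bigl(\int_0^\infty M_d(t)^2dt\Bigr)=O(\nu).\qquad\square$$

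**Lemma 5.** *The calls to Follow and the final stage together cost at most $\mathrm{OPT}+\nu+7\sqrt{\nu\,\mathrm{OPT}}+T_{m_0}$.*

*Proof.* *Grace steps.* After its first grace step a job is finished or overdue, so it has at most one grace step of positive length. That length is at most $\min\{d_j,y_j/10\}$. Every job $i$ in the set $U$ of that call has $p_i\ge0.9y_j$. The step therefore costs at most $\frac1{0.85}\sum_i\min\{p_i,d_j\}$. By Proposition 1, all grace steps cost at most $3\sqrt{\nu\,\mathrm{OPT}}$.

*Lead steps and the final stage.* Let their costs be $F_1$ and $F_2$. The integrals below are over the time they occupy.

The quantity $\mathrm{OPT}(\hat r)$ never increases. During a lead step, the lead job has the smallest positive value of $\hat r_j$. So $\mathrm{OPT}(\hat r)$ falls at rate $(a-o)^2/a\ge a-2o$. In the final stage it falls at rate $\binom{a-o+1}{2}/a\ge a/2-o$. Hence

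$$F_1+\tfrac12F_2\le\mathrm{OPT}(\hat p)+2\int o\,dt.\tag{6}$$

Let $u_j=\max\{0,r_j-\hat r_j\}$. Initially $u_j\le d_j$, and $u_j$ never increases. During the time under consideration, $u_j$ falls at rate $1/a$ for each overdue job. So $\mathrm{OPT}(u)$ falls at rate at least $o^2/(2a)$, which gives $\int(o^2/a)\,dt\le2\nu$.

Lemma 3 gives $\int a\,dt\le2\,\mathrm{OPT}$. By Cauchy–Schwarz, $\int o\,dt\le2\sqrt{\nu\,\mathrm{OPT}}$.

The final stage runs Round-Robin on at most $m_0$ jobs, so $F_2/2\le T_{m_0}$. The lemma now follows from (6) and Proposition 1. □

### 4.3 The Cost of Testing

**Lemma 6.** *For an absolute constant $A_0$, the tests cost at most $\Lambda:=\int_0^\infty\lambda(M_p(t))\,dt$, where*
$$\lambda(M)=\begin{cases}A_0M\ln(M/\delta)&\text{if }M>cm_0/4,\\0&\text{otherwise.}\end{cases}$$

*Proof.* With $i_k=\lceil cN_k/4\rceil$, Lemma 1 bounds the cost by
$$\int_0^\infty\sum_{k:\,i_k\le M_p(t)}N_k\,s(N_k)\,dt.$$
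Every round in the inner sum has $m_0<N_k\le4M_p(t)/c$. Sum the geometric series given by (5). □

**Theorem 1.** *With a suitable $m_0=\Theta(L)$, Algorithm 3 satisfies the following on every instance with probability at least $1-\delta$:*
$$\mathrm{ALG}\le\min\bigl\{2\,\mathrm{OPT},\ \mathrm{OPT}+7\sqrt{\nu\,\mathrm{OPT}}+O(\nu)\bigr\}+O\bigl(P\log(n/\delta)\bigr).$$

*Proof.* Combine Lemmas 3–6 with $\Lambda\le A_0P\ln(n/\delta)$ and $T_{m_0}\le m_0P$. □

**Theorem 2.** *Let $\epsilon,\gamma\in(0,1/2]$ and $\delta\le\min\{\epsilon,\gamma\}$. With a suitable cutoff, Algorithm 3 is a $(2+\gamma,\epsilon,C,m,\delta)$-algorithm with*
$$C=O(1/\epsilon),\qquad m=O\Bigl(\Bigl(\frac1{\sqrt\epsilon}+\frac1\gamma\Bigr)\log\frac1\delta\Bigr).$$
*Its expected cost obeys the same bound.*

*Proof.* For a large enough absolute constant $A_1$ and every $x\in[\delta,1/2]$,
$$A_0\ln(M/\delta)\le xM/8\qquad\text{whenever }M\ge A_1L/x.$$
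Indeed, $\ln(M/\delta)/M$ is decreasing in this range, and at its left end $\ln(M/\delta)\le\ln A_1+3L$. Take
$$m_0=\lceil4A_1L/(c\gamma)\rceil,\qquad m=\max\{m_0,\lceil A_1L/\sqrt\epsilon\,\rceil\}.$$
Then $\lambda(M)\le\gamma M^2/8$ for all $M$, so $\Lambda\le\gamma\,\mathrm{OPT}/4$.

Let $M^*=A_1L/\epsilon$. For $M\ge M^*$ we have $\lambda(M)\le\epsilon M^2/8$. For $M\le M^*$ we have both $\lambda(M)\le M^2/8$ and $\lambda(M)\le\lambda(M^*)\le m^2/8$. Hence $\Lambda\le\epsilon\,\mathrm{OPT}/4+T_m$.

Since $7\sqrt{\nu\,\mathrm{OPT}}\le\epsilon\,\mathrm{OPT}/4+49\nu/\epsilon$, Lemmas 3–6 bound the cost by
$$\min\{(2+\gamma/4)\mathrm{OPT},\ (1+\epsilon/2)\mathrm{OPT}+2T_m+O(\nu/\epsilon)\}.$$

For the expectation, suppose the first round that is not good starts with $N$ jobs. This has probability at most $\delta/N^3$, and the cost from then on is at most $NP\le N\cdot\mathrm{OPT}$. Summing over $N>m_0$ adds at most $\delta\,\mathrm{OPT}/2$. □

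### 4.4 Robustness Exactly 2 in Expectation

If no tolerance to errors is required, then the predictions can be used without weakening Round-Robin's guarantee in expectation.

**Theorem 3.** *There is an algorithm with $\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}$ on every instance that always satisfies $\mathrm{ALG}\le\mathrm{OPT}+\lceil100\ln(2n)\rceil P$ when $\hat p=p$.*

*Proof.* Let $s=\lceil100\ln(2n)\rceil$. Index the jobs so that $\hat p_1\le\dots\le\hat p_n$, and put $\hat p_0=0$ and $n_k=n-k+1$. Draw one uniformly random priority order. Let $S_k$ consist of the $\min\{s,n_k\}$ jobs of highest priority in $\{k,\dots,n\}$. For $k=1,\dots,n$, step $k$ has three parts:

(a) If $k>1$ and $S_k\setminus S_{k-1}$ contains a job, run it to level $\hat p_{k-1}$.

(b) Run the jobs of $S_k$ at equal rates from level $\hat p_{k-1}$ to level $\hat p_k$.

(c) If $k\notin S_k$, run job $k$ to level $\hat p_k$.

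As soon as some job finishes below its prediction, or reaches its prediction without finishing, *switch*. From then on, share the machine among the alive jobs of least level.

With correct predictions, job $k$ finishes by time $\sum_{i\le k}p_i+sp_k$. This proves the second claim.

For the first claim, let $\mathrm{Loss}$ be the sum, over ordered pairs $(i,j)$, of the processing that $j$ receives before the switch, at levels above $p_i$, while $i$ is alive. No such processing occurs after the switch. So $D_{ij}$ exceeds $2\min\{p_i,p_j\}$ by at most the pair's contribution to $\mathrm{Loss}$.

If job $k$ finishes in part (c) while a job $i$ with $p_i\ge p_k$ is untouched, then $D_{ik}=2\min\{p_i,p_k\}-p_k$. Add $p_k$ to $\mathrm{Gain}$ for each such pair. By (2) and (3),
$$\mathrm{ALG}\le2\,\mathrm{OPT}-P+\mathrm{Loss}-\mathrm{Gain}.$$
It suffices to prove $\mathbb E[\mathrm{Loss}-\mathrm{Gain}]\le P$.

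Let $G_k(x)=\{i\ge k:p_i<x\}$. In step $k$, a unit of processing at level $x$ adds at most $|G_k(x)|$ to $\mathrm{Loss}$. Part (b) reaches level $x$ without a switch only if $S_k$ avoids $G_k(x)$. If $n_k\le s$, this forces $G_k(x)=\emptyset$, and part (c) and the next part (a) are empty. So consider $n_k>s$.

Write $\beta=|G_k(x)|/n_k$. The probability of avoidance is at most $(1-\beta)^s$. We will use $s\beta(1-\beta)^{s-1}\le0.4$. In the last three cases below, take $x=\hat p_k$.

*Part (b).* The expected loss per unit of level is at most
$$s\beta n_k(1-\beta)^s\le0.4(1-\beta)n_k\le0.4\,|\{i:p_i\ge x\}|.$$
Integrating over all levels gives at most $0.4P$.

*Part (a) of step $k+1$.* It occurs only if $p_k=\hat p_k$, $k\in S_k$, and $S_k$ avoids $G_k(x)$. This has probability at most $(s/n_k)(1-\beta)^{s-1}$, and the loss is at most $p_k\beta n_k$. The expected total over $k$ is at most $0.4P$.

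*Part (c) with $p_k\ne\hat p_k$.* It can occur only for the first mispredicted index. Its expected loss is at most
$$\hat p_k\beta n_k(1-\beta)^s\le(0.4/s)\,\hat p_k(1-\beta)n_k\le0.1P,$$
because $(1-\beta)n_k$ jobs have size at least $\hat p_k$.

*Part (c) with $p_k=\hat p_k$.* Put $g=\beta n_k$. The loss is at most $gp_k$ and the gain is at least $(n_k-g-s-1)p_k$. The difference can be positive only if $g\ge1$ and $n_k\le s+2g$. In that case the avoidance probability is at most
$$(1-s/n_k)^g\le\bigl(1+s/(2g)\bigr)^{-g}.$$
For $g\le s/2$, multiplying by $g$ gives at most $4g^22^{-g}/s\le4.5/s$. For $g>s/2$, it gives at most $n2^{-s/2}$. Both are below $0.1$, so the expected total over $k$ is at most $0.1P$.

The four bounds sum to $P$. □

## 5 LOWER BOUNDS

The following results hold for arbitrary randomized algorithms.

### 5.1 Robustness Costs Consistency

**Theorem 4.** *For every $R\ge2$ there is $c_R>0$ with the following property. Let $\delta\le1/16$ and $n\ge200RL$. Suppose that $\Pr[\mathrm{ALG}>R\cdot\mathrm{OPT}]\le\delta$ on every $n$-job instance. Then some correctly predicted $n$-job instance with sizes in $\{1,2\}$ has*
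$$\Pr[\mathrm{ALG}\ge\mathrm{OPT}+c_RLP]\ge1/2.$$

*Proof.* Set
$$\beta=\frac1{200R},\qquad k=\lceil\beta n\rceil,\qquad s=\Bigl\lfloor\frac{\ln(1/(4\delta))}{\ln(1/\beta)}\Bigr\rfloor.$$
Then $k\le2\beta n$, $s\le\beta n$, and $\beta^s\ge4\delta$. The instance has $2k$ *small* jobs of size 1 and $n-2k$ *big* jobs of size 2, all predicted correctly.

Let $\tau\ge k$ be the time of the $k$th completion of a small job. Let $Z$ be the set of big jobs whose level at time $\tau$ is at least $\beta^2$. We claim that $\Pr[|Z|\le s]\le1/2$.

Form a second, random instance with the same predictions. Independently, each big job keeps its size with probability $\beta$ and is otherwise shortened to $\beta^2$. Fix random bits of the algorithm for which $|Z|\le s$. With probability at least $\beta^s/2$, all jobs in $Z$ keep their size and at most $2\beta n$ other big jobs do. Here we used independence and Markov's inequality.

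On this event the two runs agree through time $\tau$. At least $n-2k-s\ge n/2$ jobs are then alive, so the algorithm pays at least $\beta n^2/2$ on the second instance. At most $7\beta n$ of its jobs are not shortened, so its optimum is at most
$$\beta^2n^2+2(7\beta n)^2=99\beta^2n^2.$$
The ratio exceeds $R$. The second instance is independent of the algorithm's bits, so $\Pr[|Z|\le s]\cdot\beta^s/2\le\delta$. This proves the claim.

Return to the first instance. At least $k$ small jobs finish at time $\tau$ or later. For such a job $j$ and any $i\in Z$, we have $D_{ij}\ge1+\beta^2$. By (3), whenever $|Z|>s$,
$$\mathrm{ALG}-\mathrm{OPT}\ge(s+1)k\beta^2\ge\frac{L}{2\ln(1/\beta)}\cdot\frac{\beta^3P}{2}.\qquad\square$$

### 5.2 Tolerating Errors Costs Robustness

**Theorem 5.** *For every $\sigma\in(0,1]$ and $C\ge0$ there is $\kappa>0$ with the following property. Let $\delta\le\kappa$, $b\ge0$, and $b+L\le\kappa n$. Suppose that on every $n$-job instance, with probability at least $1-\delta$,*
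$$\mathrm{ALG}\le(2-\sigma)\mathrm{OPT}+C\nu+bP.\tag{7}$$
*Then some $n$-job instance with positive sizes and all predictions equal to 1 has*
$$\mathbb E[\mathrm{ALG}]\ge2\,\mathrm{OPT}+\kappa LP.$$

Set
$$\theta=\frac\sigma{20},\qquad h=\frac{\theta}{100(C+2)},\qquad w=1-2\theta,\qquad k=\Bigl\lfloor\frac{\ln(1/(8\delta))}{\ln(1/h)}\Bigr\rfloor.$$
We take $\kappa$ sufficiently small in terms of $\sigma$ and $C$. In particular, $n\ge1/\kappa\ge1/\theta$ and
$$\frac{L}{2\ln(1/h)}\le k\le L\le\theta n.$$

All predictions are 1. The sizes $X_1,\dots,X_n$ are independent, with
$$\Pr[X_j>x]=e^{-H(x)},\qquad H(x)=hx+h\min\{x,w\}.$$
Thus the hazard rate drops from $2h$ to $h$ at level $w$. Note that $\mathbb E[X_j]\le1/h$ and $\Pr[X_j\le1]\le2h$.

Call a job *shallow* at a given time if it is alive with level at most $1-3\theta$. Call a pair of jobs *uneven* if one of them reaches level 1 while the other is shallow. We show that uneven pairs are costly, and then that (7) forces many of them.

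**Lemma 7.** *Let $\rho=h\theta^2/2$. For every algorithm and all $i\ne j$,*
$$\mathbb E[D_{ij}]\ge2\,\mathbb E[\min\{X_i,X_j\}]+\rho\Pr[\{i,j\}\text{ is uneven}].$$

*Proof.* Condition on the algorithm's bits and on all other sizes. Consider the run in which neither $i$ nor $j$ ever finishes. Let $x(z)$ and $y(z)$ be their levels when these levels sum to $z$. The actual run agrees with this one until $i$ or $j$ finishes. Hence $D_{ij}>z$ exactly when $X_i>x(z)$ and $X_j>y(z)$. Since $H$ is concave,
$$\mathbb E[D_{ij}]=\int_0^\infty e^{-H(x(z))-H(y(z))}\,dz\ \ge\ \int_0^\infty e^{-2H(z/2)}\,dz=2\,\mathbb E[\min\{X_i,X_j\}].$$

Suppose the pair is uneven with positive conditional probability. Then, up to exchanging $i$ and $j$, the path $(x(z),y(z))$ passes through a point $(1,y_0)$ with $y_0\le1-3\theta$. For $z\in[1+y_0-\theta,\,1+y_0]$ we have $x(z)\ge w+\theta$ and $y(z)\le w-\theta$. On this interval,
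$$2H(z/2)-H(x)-H(y)=h\min\{x-w,\ w-y\}\ge h\theta,$$
and $e^{-2H(z/2)}\ge e^{-4h}\ge1/2$. The first integral therefore exceeds the second by at least $\theta\cdot h\theta/2=\rho$. Averaging over the conditioning proves the lemma. □

In the run on $X$, let $\tau$ be the first time by which $k$ jobs have reached level 1, with $\tau=\infty$ if there is no such time. Let $\mathcal W$ be the event that $\tau<\infty$ and at least $\theta n$ jobs are shallow at time $\tau$.

**Lemma 8.** *Under the hypotheses of Theorem 5, $\Pr[\mathcal W]\ge1/2$.*

*Proof.* We couple $X$ with an instance whose predictions are mostly correct.

*The coupling.* For $K\subseteq[n]$, define $p^K_j=X_j$ if $j\in K$, and $p^K_j=\min\{X_j,1\}$ otherwise. Let $K$ contain each job with probability $h$, independently of everything else. The instance $p^K$ is independent of the algorithm's bits, so (7) fails on it with probability at most $\delta$.

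Let $Z$ be the set of jobs that reach level 1 strictly before $\tau$ in the run on $X$. Then $|Z|<k$. Put $q=p^{K\cup Z}$. With the same bits, the runs on $q$ and $X$ agree before $\tau$.

Given $X$ and the bits, the event $K\supseteq Z$ has probability at least $h^k\ge8\delta$. Conditioned also on this event, $p^K$ has the same law as $q$. Consequently,

$$\Pr[(7)\text{ fails on }q]\le\delta/h^k\le1/8.\tag{8}$$

*The error of $q$.* Let $u_j=\max\{0,p^K_j-1\}$ and $v_j=\max\{0,1-p^K_j\}$. Writing $\nu(\cdot)$ for the error against the all-ones prediction, (2) gives
$$\nu(p^K)=\sum_{i\le j}\bigl(\min\{u_i,u_j\}+\max\{v_i,v_j\}\bigr).$$
We have $\mathbb E[v_j]\le2h$ and $\Pr[u_j>x]\le he^{-hx}$. So $\mathbb E[u_j]\le1$, and $\mathbb E[\min\{u_i,u_j\}]\le h/2$ for $i\ne j$. It follows that $\mathbb E[\nu(p^K)]\le3hn^2+2n$.

Passing from $p^K$ to $q$ changes only the values $u_j$ with $j\in Z$. This adds at most $k\sum_iX_i$ to the error. Hence, for small $\kappa$,
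$$\mathbb E\Bigl[(C+2)\nu(q)+b\sum_jq_j\Bigr]\le(C+2)\Bigl(3hn^2+2n+\frac{kn}h\Bigr)+\frac{bn}h\le\frac{\theta n^2}{10}.$$
By Markov's inequality, the following two statements both hold with probability at least $1-0.1-0.01$:

(A) $(C+2)\nu(q)+b\sum_jq_j\le\theta n^2$.

(B) At most $\theta n$ jobs have $X_j\le1$.

*The contradiction.* Suppose $\Pr[\mathcal W]<1/2$. Then with probability more than $1/8$, both (A) and (B) hold and $\mathcal W$ does not. We show that (7) fails on $q$ in this event, contradicting (8).

By (B), $\tau$ is finite. Fewer than $\theta n$ jobs are shallow at time $\tau$, so at least $(1-2\theta)n$ jobs have level above $1-3\theta$. Thus $\tau\ge(1-2\theta)(1-3\theta)n$.

At least $(1-2\theta)n$ jobs outside $Z$ have $X_j>1$. In the run on $q$, none of them finishes before $\tau$. That run therefore costs at least
$$(1-2\theta)^2(1-3\theta)n^2\ge(1-7\theta)n^2.$$
On the other hand, $\mathrm{OPT}(q)\le\binom{n+1}2+\nu(q)$ by Proposition 1. By (A), the right side of (7) is at most
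$$(1-10\theta)\,n(n+1)+\theta n^2\le(1-8\theta)n^2.\qquad\square$$

*Proof of Theorem 5.* A job that is shallow at time $\tau$ was shallow at all earlier times. On $\mathcal W$ there are therefore at least $k\theta n$ uneven pairs. By (2), (3), and Lemmas 7 and 8,
$$\mathbb E[\mathrm{ALG}-2\,\mathrm{OPT}]\ge\frac{\rho k\theta n}2-\mathbb E[P]\ge\Bigl(\frac{h\rho\theta k}2-1\Bigr)\mathbb E[P]\ge\kappa L\,\mathbb E[P].$$
The second step uses $\mathbb E[P]\le n/h$. The last holds for small $\kappa$, because $k\ge L/(2\ln(1/h))$ and $L\ge\ln(1/\kappa)$. Some outcome of $X$ is the required instance. □

### 5.3 The Optimal Parameters

**Corollary 1.** *Consider an $(R,\epsilon,C,m,\delta)$-algorithm with $R\ge2$.*

*(i) If $\delta\le1/16$ and $\epsilon$ is sufficiently small in terms of $R$, then $m=\Omega_R(L/\sqrt\epsilon)$.*

*(ii) If $\epsilon<1$, $R=2+\gamma$, $\delta\le\gamma$, and $\gamma$ is sufficiently small in terms of $\epsilon$ and $C$, then $m=\Omega_{\epsilon,C}(L/\gamma)$.*

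*(iii) If $\delta\le\epsilon\le1/48$, then $C\ge1/(96\epsilon)$.*

*Proof.* (i) Apply Theorem 4 with $n=\lfloor c_RL/(4\epsilon)\rfloor$. Its instance has $\nu=0$, $P\ge n$, $\mathrm{OPT}\le2n^2$, and $T_m\le2m^2$. With positive probability, (1) and the lower bound hold together. Hence
$$c_RLn\le2\epsilon n^2+4m^2\le c_RLn/2+4m^2,$$
which gives $m^2=\Omega_R(L^2/\epsilon)$.

(ii) Apply Theorem 5 with $\sigma=1-\epsilon$, $b=2m$, and $n=\lceil(2m+L)/\kappa\rceil$. Since $\mathrm{OPT}\le\mathrm{ALG}\le nP$, every instance satisfies
$$\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}+(\gamma+\delta)nP.$$
Thus $n\ge\kappa L/(2\gamma)$, and the claim follows for small $\gamma$.

(iii) We use a many-job version of the example in [8, Theorem 6]. All predictions are 1. Independently, each size is 2 with probability $\alpha=24\epsilon$ and 1 otherwise.

Fix a pair and condition as in Lemma 7. Let $i$ be the job that reaches level 1 first on the resulting path, breaking a tie arbitrarily, and let $j$ be the other. With probability $\alpha(1-\alpha)$ we have $p_i=2$ and $p_j=1$, and then $D_{ij}\ge2$. So
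$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\ge\alpha(1-\alpha)\binom n2,\qquad\text{while}\qquad\mathbb E[\nu]=\alpha^2\binom n2+\alpha n.$$
The guarantee gives $\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\le\epsilon n(n+1)+4m^2+C\,\mathbb E[\nu]+2\delta n^2$. Letting $n\to\infty$ yields $\alpha(1-\alpha)\le6\epsilon+C\alpha^2$. Since $\alpha(1-\alpha)\ge12\epsilon$, we get $C\ge1/(96\epsilon)$. □

These bounds also apply when $\delta=1/n$ and $m$ depends on $n$, as in the table of Section 1.2. For (i), pad the instance with jobs of true and predicted size zero, which changes none of the quantities in (1). The proof of (iii) needs only $m=o(n)$.

Finally, suppose $\epsilon<1$ and $C$ are fixed, $m=o(n)$, and $\delta=1/n$. Then $R=2$ in (1) would give $\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}+P$ on every instance. For large $n$, this contradicts Theorem 5.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

At failure probability $1/n$, checking predictions costs an additive $\Theta(P\log n)$ in two separate places. Constant robustness adds it to the cost on correct predictions, and tolerance to errors adds it to Round-Robin's guarantee. For every constant robustness above 2, this fixes the number of exceptional jobs in (1) at $\Theta(\epsilon^{-1/2}\log n)$ and, when $m=o(n)$, the error coefficient at $\Theta(1/\epsilon)$.

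Two questions remain. Corollary 1(ii) is tight in $\gamma$ and $\delta$, but its constant depends on $\epsilon$ and $C$. We have therefore not determined the optimal $m$ when $\epsilon$ and $\gamma$ vanish together with $\gamma\ll\sqrt\epsilon$. Also, Theorem 5 assumes that the error-dependent bound holds with high probability. We do not know whether robustness exactly 2 is possible when both bounds are required only in expectation.

## A APPENDIX: CONCENTRATION BOUND

**Hoeffding's inequality [7].** *Let $S$ be a uniformly random $s$-element subset of an $N$-element set, and let $A$ be a fixed subset. For every $\xi>0$,*
$$\Pr\Bigl[\,\Bigl|\frac{|S\cap A|}s-\frac{|A|}N\Bigr|\ge\xi\Bigr]\le2e^{-2s\xi^2}.$$
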